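# How Far Can the Bootstrap Variance Exceed the Permutation Variance in a Hierarchical Trial?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anderson and Verbeeck computed the exact permutation and bootstrap variances of the wins in a hierarchical trial, and advised care when the two analyses disagree. We ask how large the second variance can be relative to the first. This ratio determines the level of the Finkelstein-Schoenfeld test when the true win ratio is 1. Let $\lambda$ be the fraction of patients in the smaller arm. For a single measure the sharp large-sample bound is $1/(\lambda(1-\lambda))$. For two measures there is no bound. Our main result is that a bound returns, for hierarchies of any depth without thresholds or missing values, when follow-up is independent of outcome and arm. The sharp bound is again $1/(\lambda(1-\lambda))$ if and only if $3\lambda(2-\lambda)^2\ge2$, that is, for allocation ratios up to about $3.82:1$. Beyond this point the supremum is strictly larger, but by less than 2.7%. With equal arms, the worst limiting level of a nominal 5% test is 32.7%.

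MATHEMATICS SUBJECT CLASSIFICATIONS: 62G09, 62G10, 62N03

## 1 Background

The test of Finkelstein and Schoenfeld (1999) compares all pairs of patients on a prioritized list of measures, and standardizes the win difference by its permutation variance. Pocock et al. (2012) introduced the win ratio for such trials. Anderson and Verbeeck (2019, 2023) viewed the comparisons as a directed graph, and obtained exact variances under both the permutation and bootstrap distributions. They cautioned that the two analyses may differ. We ask by how much.

The permutation variance is designed for the hypothesis that the arms have identical distributions. The test is often read, however, as a test of the weaker hypothesis that wins and losses are equally likely. Under that hypothesis the bootstrap variance is consistent, and an excess over the permutation variance inflates the level.

For one uncensored measure the question is well studied. With continuous data and equal arms the ratio is at most $3/2$; see van Dantzig (1951), Birnbaum and Klose (1957), and Pratt (1964). For ordinal data and equal arms, Phaibulpanich (2026) obtained the sharp constant $16/9$. Breslow (1970) noted that the permutation variance of the Gehan (1965) test relies on equal censoring, and Chung and Romano (2016) showed that permutation tests based on $U$-statistics generally need studentization. For hierarchies, Luo et al. (2015) and Bebu and Lachin (2016) gave consistent variance estimates, and Verbeeck et al. (2020) compared methods by simulation. We know of no earlier worst-case bound for a hierarchy.

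The new difficulty is that hierarchical comparisons need not be transitive. Directed cycles can reduce the permutation variance to zero while leaving the bootstrap variance large. We determine how far independent follow-up limits this cancellation. Two longer derivations are placed in appendices.

### 1.1 Notation

There are $m$ treatment patients and $n$ control patients, with $N=m+n$. The score $u_{ij}=-u_{ji}$ is $1$ if patient $i$ beats patient $j$, and $0$ if neither wins. The numbers of treatment and control wins are $W_T$ and $W_C$, and $\Delta=W_T-W_C$. Put
$$U_i=\sum_j u_{ij},\qquad X_i=\sum_{j\text{ in the arm opposite to }i}u_{ij}.$$
The symbols $\mathrm{Var}_P$ and $\mathrm{Var}_B$ denote the exact variances of $\Delta$ under permutation of the arms and under bootstrap sampling from each arm separately. We write $\lambda$ for $\min(m,n)/N$, or for its limit.

## 2 The Two Variances

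### 2.1 Exact formulas

The formulas of Finkelstein-Schoenfeld and Anderson-Verbeeck can be written as
$$\mathrm{Var}_P=\frac{mn}{N(N-1)}\sum_iU_i^2,\tag{1}$$
$$\mathrm{Var}_B=\frac{n-1}{n}\sum_{i\in T}X_i^2+\frac{m-1}{m}\sum_{j\in C}X_j^2+W_T+W_C-\frac{N-1}{mn}\Delta^2 .\tag{2}$$
To check (2), expand the square of the bootstrap win difference. The bootstrap weights in the treatment arm satisfy $\mathrm E(k_ik_{i'})=(m-1)/m+\delta_{ii'}$, and similarly in the control arm. In particular,
$$\mathrm{Var}_B\le\sum_iX_i^2+W_T+W_C.\tag{3}$$

### 2.2 Large samples

For limiting statements, patient records are independent, and identically distributed within each arm. The fraction $m/N$ converges to a limit in $(0,1)$. All comparison rules are assumed measurable.

Draw a patient from the pooled population. Let $\bar U$ be that patient's conditional mean score against a second, independent, pooled patient. Define $\bar X$ in the same way, but count within-arm comparisons as zero. By the law of large numbers for bounded $U$-statistics, in probability and in mean,
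$$N^{-3}\sum_i U_i^2\to\sigma_U^2:=\mathrm E\,\bar U^2,\qquad N^{-3}\sum_i X_i^2\to\sigma_X^2:=\mathrm E\,\bar X^2 .$$

We say that the *win null* holds if a treatment patient is as likely to beat a control patient as to lose. In that case $N^{-3/2}\Delta$ converges in law to a centered normal variable with variance $\sigma_X^2$ (van der Vaart, 1998, Theorem 12.6). If $\sigma_U>0$, then (1) and (2) give
$$\frac{\mathrm{Var}_B}{\mathrm{Var}_P}\to\rho:=\frac{\sigma_X^2}{\lambda(1-\lambda)\,\sigma_U^2}.\tag{4}$$
The Finkelstein-Schoenfeld test rejects when $|\Delta|>z\sqrt{\mathrm{Var}_P}$. Its limiting level is therefore $2\Phi(-z/\sqrt\rho)$.

## 3 Analysis for a Single Measure

For one measure, the relation "beats" is transitive. This remains so with censoring, missing values, or a threshold.

**Theorem 1.** *If "beats" is transitive, then*
$$\mathrm{Var}_B\le\frac{N(N-1)}{mn}\mathrm{Var}_P+W_T+W_C .$$
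*Hence $\rho\le1/(\lambda(1-\lambda))$. This constant is best possible for the Gehan test under the win null.*

*Proof.* By (1) and (3), it suffices to show that $\sum X_i^2\le\sum U_i^2$. Following Anderson and Verbeeck, we expand the squares and sort the terms by configuration of edges. The terms $u_{ij}^2$ in the first sum all appear in the second.

The other terms belong to triples of distinct patients. A triple contributes $2\theta$ to $\sum U_i^2$, where
$$\theta=u_{ij}u_{ik}+u_{ji}u_{jk}+u_{ki}u_{kj}.\tag{5}$$
At most one of these three products occurs in $\sum X_i^2$, namely the one centered at a patient who is alone in an arm.

- *Case 1: at most one edge.* All three products vanish.
- *Case 2: two edges.* By transitivity they have a common head or a common tail, so $\theta=1$.
- *Case 3: three edges.* The patients form a chain, so $\theta=1+1-1=1$.

In every case $\theta$ is nonnegative and at least as large as each product. This proves the inequality.

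For sharpness, let $w$ be the treatment fraction. Every control patient dies, uncensored, at time 2. A treatment patient dies at time 1 or 3 with equal probability. Independently, that patient is followed to time 4 with probability $\eta$, and is otherwise censored at time $1/2$. The win null holds. For the followed treatment patients,
$$|\bar X|=1-w,\qquad|\bar U|=1-w+w\eta/2,$$
and for everyone else both scores vanish. Thus $\sigma_X/\sigma_U\to1$ as $\eta\to0$. ∎

## 4 Follow-up in a Hierarchy

A *ranking* is a linear ordering with ties allowed. We call a hierarchy *ranked* if it has the following form, which is the usual description of the win ratio (see Oakes, 2016).

- Each patient has a history and a potential follow-up time $L_i$.
- At each time, the histories observed up to that time determine a ranking of the patients.
- Patients $i$ and $j$ are compared by the ranking at time $\min(L_i,L_j)$.

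Any prioritized list of event times, event counts and current values of measurements has this form, provided there are no thresholds or missing values. We place no restriction on the number of measures, or on how the ranking changes with time. Since different pairs are compared at different times, directed cycles can occur.

*Pocock's hierarchy* is time to death followed by time to first hospitalization.

**Theorem 2.** *For every allocation ratio there is a model for Pocock's hierarchy in which the win null holds, follow-up is independent of history within each arm, and the level of the Finkelstein-Schoenfeld test tends to 1.*

*Proof.* Let treatment be the smaller arm. Its patients are followed to time 5, and fall into two equally likely groups.

- Group 1 is never hospitalized and dies at time 4.
- Group 2 is hospitalized at time 1 and survives.

Control patients are hospitalized at time 2 and survive. With probability $\lambda/(2(1-\lambda))$ they are followed to time 3, and these form group 3. The other controls are censored at time $1/2$ and tie with everyone.

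Group 1 beats group 3, group 3 beats group 2, and group 2 beats group 1. Each group has pooled probability $\lambda/2$. So the win null holds, $\sigma_U=0$ and $\sigma_X>0$. Then $N^{-3}\mathrm{Var}_P\to0$, while $N^{-3/2}\Delta$ has a nondegenerate normal limit. ∎

## 5 Analysis with a Common Follow-up Distribution

The example above uses different follow-up distributions in the two arms. We now assume that the $L_i$ are independent and identically distributed, and independent of the histories. Define
$$\varepsilon(w)=\max\Big\{0,\ \frac{2w}{(2-w)^2}-3w^2\Big\},\qquad 0<w<1 .$$
The function $3w(2-w)^2$ increases on $[0,2/3]$ and then decreases to the value 3 at $w=1$. So it equals 2 at a single point $\lambda_*=0.2074\ldots$, and $\varepsilon(w)=0$ exactly when $w\ge\lambda_*$.

For $w\le1/4$, convexity gives $(2-w)^{-2}\le\frac14+\frac{15}{49}w$. Maximizing the resulting quadratic shows that $\varepsilon(w)\le49/1872<0.027$ for all $w$.

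**Theorem 3.** *Fix a ranked hierarchy, the $N$ histories, and the trial arms. Let the follow-up times be independent with any common distribution. Then*
$$\mathrm E\,\mathrm{Var}_B\le\big(1+\varepsilon(\lambda)\big)\frac{N(N-1)}{mn}\,\mathrm E\,\mathrm{Var}_P+3mn .$$
*With probability at least $1-\delta$, the inequality holds without expectations after adding $8N^{5/2}\sqrt{\log(1/\delta)}$ to the right side.*

The proof occupies the rest of this section.

### 5.1 Averaging over follow-up

Write $L_i=g(V_i)$, where $g$ is nonincreasing and the $V_i$ are independent and uniform on $(0,1)$. Let $u^t_{ij}$ be the score in the ranking at time $g(t)$. Then $u_{ij}=u_{ij}^{\max(V_i,V_j)}$. Define
$$r_t(i)=\frac1N\sum_ju^t_{ij},\qquad \chi_t(i)=\frac1N\sum_{j\text{ in the opposite arm}}u^t_{ij}.$$
Averaging over the other patients' follow-up gives
$$\mathrm E(U_i\mid V_i=t)=N\Big(t\,r_t(i)+\int_t^1r_s(i)\,ds\Big),\tag{6}$$
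and the same formula holds for $X_i$ with $\chi$ in place of $r$.

For vectors indexed by a set of patients, let $\langle\cdot,\cdot\rangle$ be the *average* of the products over that set. For bounded families $f_t$ and $h_t$ of such vectors, put $\hat f_t=\int_t^1f_s\,ds$ and
$$Q(f,h)=\int_0^1\langle tf_t+\hat f_t,\ th_t+\hat h_t\rangle\,dt .$$
The two cross terms have integral $-\int_0^1 t\,\frac{d}{dt}\langle\hat f_t,\hat h_t\rangle\,dt=\int_0^1\langle\hat f_t,\hat h_t\rangle\,dt$. Hence $Q=Q_0+Q_1$, where
$$Q_0(f,h)=\int_0^1t^2\langle f_t,h_t\rangle\,dt,$$
$$Q_1(f,h)=2\int_0^1\langle\hat f_t,\hat h_t\rangle\,dt=2\int_0^1\!\!\int_0^1\min(s,t)\langle f_s,h_t\rangle\,ds\,dt .$$
Both forms are positive semidefinite. We abbreviate $Q(f,f)$ to $Q(f)$, and likewise for $Q_0$ and $Q_1$.

Given $V_i$, the summands of $X_i$ are independent and have variance at most 1. So (6) yields
$$\mathrm E\sum_iU_i^2\ge N^3Q(r),\qquad \mathrm E\sum_iX_i^2\le N^3Q(\chi)+2mn.\tag{7}$$

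### 5.2 Rank vectors

The *rank vector* of a ranking on a set of patients gives each patient's average score against that set, the patient included. It has mean zero.

**Lemma 1.** *Let $v$ and $v'$ be rank vectors on the same set.*

(a) $|\langle v,v'\rangle|\le\|v\|^2$.

(b) *$\|v\|^2=\frac13\big(1-\sum_kp_k^3\big)$, where the $p_k$ are the proportions of the tie classes.*

(c) *If every $f_t$ is a rank vector, then $Q_1(f)\le2Q_0(f)$.*

*Proof.* Let $u$ and $u'$ be the scores of the two rankings. By skewness, $\langle v,v'\rangle$ is the average over $i,j$ of $\frac12(v(i)-v(j))u'_{ij}$. Its absolute value is at most the average of $\frac12|v(i)-v(j)|$. This last average equals $\|v\|^2$, because $u_{ij}$ is the sign of $v(i)-v(j)$. This proves (a).

Part (b) is the usual tie correction. Indeed, $3\|v\|^2$ is the mean of (5) over three independent draws, and $\theta=1$ unless all three are tied.

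Finally, by (a),
$$Q_1(f)=4\int_0^1\!\!\int_0^ts\,\langle f_s,f_t\rangle\,ds\,dt\le2\int_0^1t^2\|f_t\|^2dt.\qquad∎$$

### 5.3 Computations in a single arm

Consider an arm containing a fraction $w$ of the patients, and put $\kappa=(1-w)/w$. For a patient $i$ in this arm, let $y_t(i)$ and $x_t(i)$ be the averages of $u^t_{ij}$ over the same arm and the opposite arm. On this arm,
$$r_t=wy_t+(1-w)x_t,\qquad\chi_t=(1-w)x_t.$$
Summing over the two arms, with inner products on the right taken within each arm,
$$Q(r)-Q(\chi)=\sum_{\text{arms}}w^3\big[Q(y)+2\kappa\,Q(x,y)\big].\tag{8}$$

The term $Q(x,y)$ can be negative, because a patient may rank high at one time and low at another. The following lemma is the central estimate. It is proved in Appendix A.

**Lemma 2.** $\ w^2\big[Q(y)+2\kappa\,Q(x,y)\big]\ge-\varepsilon(w)\,Q_0(y).$

### 5.4 Combining the arms

The larger arm has $\varepsilon(w)=0$, so its contribution to (8) is nonnegative. The smaller arm contributes at least $-\varepsilon(\lambda)\,\lambda\,Q_0(y)$.

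Fix $t$, and let $p_k$ and $q_k$ be the proportions of the $k$th tie class in the smaller and larger arms. By convexity,
$$\sum_k\big(\lambda p_k+(1-\lambda)q_k\big)^3\le\lambda\sum_kp_k^3+1-\lambda.$$
Lemma 1(b) now gives $\lambda\|y_t\|^2\le\|r_t\|^2$, and so $\lambda Q_0(y)\le Q_0(r)\le Q(r)$. Therefore
$$Q(\chi)\le\big(1+\varepsilon(\lambda)\big)Q(r).$$
Together with (1), (3), (7) and $W_T+W_C\le mn$, this proves the first assertion.

For the second, let $Z=\sum X_i^2-(1+\varepsilon(\lambda))\sum U_i^2$, so that $\mathrm EZ\le2mn$. Changing one $V_i$ changes that patient's squared score by at most $N^2$, and every other squared score by at most $4N$. Thus $Z$ changes by at most $11N^2$. The bounded differences inequality (McDiarmid, 1989) gives
$$\Pr(Z-\mathrm EZ\ge\xi)\le\exp\big(-2\xi^2/(121N^5)\big).$$
Taking $\xi=8N^{5/2}\sqrt{\log(1/\delta)}$ completes the proof of Theorem 3. ∎

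## 6 The Level of the Test

Let $\rho_*(\lambda)$ be the supremum of $\rho$ over all ranked hierarchies, all history distributions, and all common independent follow-up distributions for which the win null holds and $\sigma_U>0$.

**Theorem 4.**

(a) *If $\lambda\ge\lambda_*$, then*
$$\rho_*(\lambda)=\frac1{\lambda(1-\lambda)},$$
*and this value is attained by Pocock's hierarchy. The largest limiting level of the Finkelstein-Schoenfeld test is $2\Phi\big(-z\sqrt{\lambda(1-\lambda)}\big)$.*

(b) *If $\lambda<\lambda_*$, then*
$$\frac1{\lambda(1-\lambda)}<\rho_*(\lambda)\le\frac{1+\varepsilon(\lambda)}{\lambda(1-\lambda)}<\frac{1.027}{\lambda(1-\lambda)}.$$

*Proof.* Apply Theorem 3 conditionally on the histories, take expectations, and divide by $N^3$. Since $\varepsilon$ is continuous, the upper bounds follow in the limit.

For attainment, let follow-up be 2 with probability $2^{-1/2}$, and 1 otherwise. Every control patient is hospitalized at time $1/2$ and survives. Every treatment patient avoids hospitalization and dies at time $3/2$. Treatment wins a comparison unless both patients are followed to time 2, in which case control wins. That event has probability $1/2$, so the win null holds. All within-arm comparisons are ties. Hence $\sigma_X=\sigma_U>0$, and (4) gives $\rho=1/(\lambda(1-\lambda))$.

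The strict lower bound in (b) is established in Appendix B. ∎

At a nominal level of 5%, the worst limiting levels for allocations $1:1$, $2:1$ and $3:1$ are 32.7%, 35.6% and 39.6%.

## 7 Win Ratio

Let $R=W_T/W_C$. Pocock et al. propose the standard error $\log R$ divided by the Finkelstein-Schoenfeld statistic $\Delta/\sqrt{\mathrm{Var}_P}$. The resulting interval for the win ratio excludes 1 exactly when the test rejects.

Theorem 4 therefore gives the worst coverage when the true win ratio is 1. With equal arms and a common independent follow-up distribution, a nominal 95% interval has limiting coverage at least 67.3%, and this value is attained. With arm-dependent follow-up, Theorem 2 shows that the coverage can tend to zero.

## 8 Discussion

For equal arms, the worst cases under the win null are as follows.

| Setting | Supremum of $\rho$ | Level at nominal 5% |
|---|---|---|
| One continuous uncensored measure (classical) | $3/2$ | 11.0% |
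| One ordinal uncensored measure (Phaibulpanich) | $16/9$ | 14.2% |
| One measure, arbitrary censoring (Theorem 1) | $4$ | 32.7% |
| Any ranked hierarchy, common independent follow-up (Theorem 4) | $4$ | 32.7% |
| Two measures, arm-dependent follow-up (Theorem 2) | $\infty$ | 100% |

The two occurrences of 4 have different causes. Theorem 1 holds triple by triple. That argument fails for a hierarchy, since a directed triangle has $\theta=-3$ in (5). Theorem 4 holds only after averaging over follow-up, and its constant fails for sufficiently unequal arms.

These results do not affect the validity of the permutation test when the two arms have identical distributions. For inference about the win ratio itself, they favor the bootstrap variance (2), which is equally easy to compute and gives the correct limiting level whenever $\sigma_X>0$. If only the Finkelstein-Schoenfeld statistic is reported, then under the conditions of Theorem 4(a), multiplying it by $\sqrt{\lambda(1-\lambda)}$ gives an asymptotically valid test of the win null. No larger multiplier does so in all cases.

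We have not found the exact value of $\rho_*(\lambda)$ for $\lambda<\lambda_*$. We also leave open the sharp constant when event times are required to be continuous. For equal arms, Theorem 4 and the next example place it between about 2.59 and 4.

## 9 A Small Example

The extremal model in Theorem 4 has tied event times, but a large discrepancy remains without them. Take equal arms, and let follow-up be 2 with probability $q=2^{-1/2}$ and 1 otherwise. Control patients are hospitalized at a uniform time in $(0,1)$ and survive. Treatment patients avoid hospitalization and die at a uniform time in $(1,2)$. The win null holds as before.

- The mean score against the opposite arm is $\pm1$ for follow-up 1, and $\pm(1-2q)$ for follow-up 2. In either arm its mean square is $1-q+q(1-2q)^2=\sqrt2-1$.
- The mean within-arm score has mean square $1/3$ for controls and $q^3/3$ for treatment patients. It has mean zero given follow-up, so the two scores are uncorrelated.

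Consequently
$$\rho=\frac{4(\sqrt2-1)}{\sqrt2-1+(1+q^3)/6}\approx2.59 .$$
The nominal 5% test has limiting level 22.3%.

## Appendix A. Derivation of the Single-Arm Inequality

We prove Lemma 2. All vectors are indexed by the arm under study. Put
$$\mu=4+8\kappa=\frac{4(2-w)}{w},\qquad\beta=\frac1{2-w}.$$
Then $0<\beta<1$, $\ \mu\beta=4+4\kappa$, and $\mu\beta^3=4/(w(2-w)^2)$.

### A.1 Reduction to two classes

For a patient $j$ in the opposite arm,
$$u^t_{ij}=\mathbf 1\{u^t_{ij}>0\}+\mathbf 1\{u^t_{ij}\ge0\}-1 .$$
As a function of $i$, each indicator describes an upper set of the ranking at $t$. Constant vectors are orthogonal to every $y_s$. Hence $Q(y)+2\kappa Q(x,y)$ is an average of expressions
$$F=Q(y)+4\kappa\,Q(b,y),$$
where $b_t$ is the indicator of an upper set $G_t$ minus its mean. It suffices to bound each such $F$.

The vector $b_t$ is the rank vector of the two-class ranking that puts $G_t$ above its complement. The remainder $d_t=y_t-b_t$ records comparisons inside $G_t$ or inside its complement. It sums to zero on each of these sets, so $\langle b_t,d_t\rangle=0$.

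Now reverse the ranking inside both sets, keeping $G_t$ on top. The new ranking has rank vector $a_t=b_t-d_t=2b_t-y_t$. Thus
$$\langle a_t,b_t\rangle=\|b_t\|^2,\qquad\|a_t\|=\|y_t\| .$$
Substituting $y=2b-a$ and using $Q_0(a,b)=Q_0(b)$, we obtain
$$\begin{aligned}F&=Q(a)+\mu Q(b)-\mu\beta Q(a,b)\\&=Q(a)+\mu\big[(1-\beta)Q_0(b)+Q_1(b)-\beta Q_1(a,b)\big].\end{aligned}\tag{A1}$$

### A.2 A change of time scale

Define $\tilde a_s=a_{s/\beta}$ for $s<\beta$, and $\tilde a_s=0$ otherwise. Changing variables gives
$$Q_1(\tilde a)=\beta^3Q_1(a),\qquad Q_1(\tilde a,b)=2\beta\int_0^1\!\!\int_0^1\min(\beta s,t)\langle a_s,b_t\rangle\,ds\,dt .$$
Since $Q_1(b-\tilde a/2)\ge0$,
$$Q_1(b)\ge Q_1(\tilde a,b)-\tfrac14\beta^3Q_1(a).\tag{A2}$$

The kernel $k(s,t)=\min(s,t)-\min(\beta s,t)$ is nonnegative, and
$$\int_0^\infty k(s,t)\,ds=\int_0^\infty\big[(t-\beta s)_+-(t-s)_+\big]\,ds=\frac{(1-\beta)t^2}{2\beta}.$$
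By Lemma 1(a), $\langle a_s,b_t\rangle\le\|b_t\|^2$ for all $s$ and $t$. Therefore
$$\beta Q_1(a,b)-Q_1(\tilde a,b)=2\beta\int_0^1\!\!\int_0^1k(s,t)\langle a_s,b_t\rangle\,ds\,dt\le(1-\beta)Q_0(b).\tag{A3}$$

By (A2) and (A3), the bracket in (A1) is at least $-\frac14\beta^3Q_1(a)$. Hence
$$F\ge Q_0(a)+\big(1-\tfrac14\mu\beta^3\big)Q_1(a).$$

- *Case 1: $\mu\beta^3\le4$.* Both terms are nonnegative, so $F\ge0$.
- *Case 2: $\mu\beta^3>4$.* Lemma 1(c) and $Q_0(a)=Q_0(y)$ give
$$F\ge\big(3-\tfrac12\mu\beta^3\big)Q_0(y)=\Big(3-\frac2{w(2-w)^2}\Big)Q_0(y).$$

In both cases $w^2F\ge-\varepsilon(w)Q_0(y)$. ∎

## Appendix B. Derivation for Very Unequal Arms

Let $\lambda<\lambda_*$, and define $\kappa$, $\mu$ and $\beta$ as above with $w=\lambda$. Then $\mu\beta^3>6$. We construct a model satisfying the win null with $\sigma_X>\sigma_U>0$.

### B.1 The rankings

Every patient in the larger arm has the same history $H_0$. In the smaller arm, two histories $H_1$ and $H_2$ are equally likely. Divide $(0,\beta)$ into $2M$ equal intervals, and let $J$ be the union of every second one. For a number $\tau\in(0,1)$, rank the histories from best to worst as follows.

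- For $t\in J$: $\ H_1,\ H_0,\ H_2$.
- For $t\notin J$ and $t<\tau$: $\ H_0,\ H_2,\ H_1$.
- For $t\notin J$ and $t\ge\tau$: $\ H_2,\ H_1,\ H_0$.

The maximum of two independent uniform variables has density $2t$. So the mean score of the smaller arm against the larger is
$$\int_{(0,1)\setminus J}2t\,\mathrm{sign}(t-\tau)\,dt.$$
This is continuous in $\tau$ and changes sign. Choose $\tau$ to make it zero, so that the win null holds.

These rankings come from a finite hierarchy of event times. The ranking is constant on each of finitely many intervals $I_1,\dots,I_K$, numbered from right to left. Let follow-up equal $k$ with probability $|I_k|$. Let every patient have an event of type $k$ during $(k-1,k)$, at a later time for a history that ranks better on $I_k$. Give higher-numbered event types higher priority. At time $k$ no event of higher type has occurred, so type $k$ decides every comparison between distinct histories, as required.

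### B.2 The variances

Averaging as in (6), now with population proportions, gives $\sigma_U^2=Q(r)$ and $\sigma_X^2=Q(\chi)$. Here $Q(r)\ge Q_0(r)>0$. Since $y=0$ in the larger arm, (8) becomes
$$\sigma_U^2-\sigma_X^2=\lambda^3\big[Q(y)+2\kappa Q(x,y)\big],$$
with the right side computed in the smaller arm.

Let $h$ be the indicator of $J$, and let $e$ be the vector equal to $1/2$ on $H_1$ and $-1/2$ on $H_2$. Then $y_t=(2h_t-1)e$, and $x_t$ differs from $2h_te$ by a constant vector. Applying $Q$ to scalar functions, we get
$$Q(y)+2\kappa Q(x,y)=\tfrac14\big[Q(1)+\mu Q(h)-\mu\beta Q(h,1)\big].\tag{B1}$$

We have $Q(1)=1$. As $M\to\infty$, the function $\hat h_t$ converges uniformly to $(\beta-t)_+/2$, and
$$Q_0(h)\to\frac{\beta^3}6,\qquad Q_1(h)\to\frac{\beta^3}6,\qquad Q(h,1)=2\int_Jt\,dt\to\frac{\beta^2}2 .$$
Thus (B1) tends to $\frac14(1-\mu\beta^3/6)$, which is negative. For large $M$ we have $\sigma_X>\sigma_U$, and so $\rho>1/(\lambda(1-\lambda))$. This completes the proof of Theorem 4. ∎
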